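# Single Functional Index Quantile Regression with Responses Missing by Design: Minimax Exponents for Gaussian Curves and a Monotone Link

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that $N$ curves are recorded but only $n$ responses can be measured, in $R$ waves, each chosen in the light of the earlier ones. This paper determines how accurately a conditional quantile can then be estimated in the single functional index model with unknown index and link. The curves are Gaussian, with a known covariance whose eigenvalues are of order $j^{-a}$, and the index lies in a Sobolev ellipsoid of order $b$. The link is monotone and Hölder of order $s\le1$, the conditional distribution function grows at least linearly at the quantile, and $N$ is at most a power of $n$. Up to powers of $\log n$, the minimax error is

$$\max\{n^{-s/(2s+D_R)},\,N^{-s/(2s+1+D)}\},\qquad D=\frac{2}{a+2b},\quad D_R=\frac{D}{1-(1+D)^{-R}}.$$

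This holds at a fixed curve of the Cameron–Martin space and, with confidence $1-1/N$, at a newly drawn curve whose index falls in a fixed bounded interval. Hence two waves reach the complete-data exponent with a polynomially small fraction of the responses, whereas one wave cannot. Without monotonicity, no number of waves improves on the one-wave exponent.

**Keywords:** conditional quantile, functional single index, minimax rate, missing at random, multi-wave sampling

## 1. Introduction

Functional data analysis deals with samples in which the explanatory variable is a curve. Fully nonparametric regression on a curve converges slowly, because few curves lie close to a given one. The single functional index model (Ferraty, Peuch, and Vieu, 2003) instead lets the response depend on the curve $X$ through one projection $\langle\theta,X\rangle$. Often the curve is cheap, like a spectrum, and the response is expensive, like a laboratory assay. The observed responses can then arise in three ways:

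1. Nonresponse: a mechanism outside the statistician's control decides which responses are seen.
2. One-wave selection: the statistician inspects the curves and chooses which responses to measure.
3. Multi-wave selection: this choice is made in stages, using the responses already measured.

In the last two cases the responses are missing at random by construction, in the sense of (Rubin, 1976).

The first case was studied for functional covariates in (Ferraty, Sued, and Vieu, 2013), and for single index quantiles in (Kadiri, Mekki, and Rabhi, 2023; Allal, Kadiri, and Rabhi, 2024). The last paper, the starting point of this one, constructs confidence intervals at a curve $x$ with $\theta$ treated as given. Its kernel estimator uses only the units whose index lies within a bandwidth of $\langle\theta,x\rangle$. All the other responses could be missing at no cost. When $\theta$ is unknown, however, the useful units must be located with the help of other responses. How many responses may then be missing, and how many waves does it take to find the right ones?

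Under the assumptions listed in the abstract, the answer is governed by an effective dimension $D_R$. It equals $1+D$ for one wave and decreases geometrically to $D$, so repeated selection removes exactly one dimension. For Brownian curves, an index in an $L^2$ ball and a monotone Lipschitz link, one has $D=s=1$. Ignoring logarithms gives the following table.

| Number of waves | 1 | 2 | 3 | unlimited |
|---|---|---|---|---|
| Error from $n$ responses, given enough curves | $n^{-1/4}$ | $n^{-3/10}$ | $n^{-7/22}$ | $n^{-1/3}$ |
| Responses needed to match all $N$ | $N$ | $N^{5/6}$ | $N^{11/14}$ | $N^{3/4}$ |

For unselected samples, polynomial rates with an estimated functional index were obtained in (Chen, Hall, and Müller, 2011; Balasubramanian, Müller, and Sriperumbudur, 2022). In finite dimension, an unknown direction costs a logarithmic factor at a point (Lepski and Serdyukova, 2014; Serdyukova, 2026). Multi-wave designs are used to reduce variances in parametric regression (Chen and Lumley, 2020). Adaptive sampling does not improve global rates over Hölder classes (Castro, Willett, and Nowak, 2005), but it improves the rate for a change point (Lan, Banerjee, and Michailidis, 2009).

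The closest work on selecting responses in single index models is (Gajjar et al., 2024; In, Li, Tai, and Wu, 2026). It bounds the number of labels needed for a good global fit in finite dimension. To my knowledge, neither the pointwise rate under selection with a functional index nor its dependence on the number of waves was known.

Several ideas are borrowed. Sampling in shrinking slabs comes from (Balcan, Broder, and Zhang, 2007), and keeping all candidates compatible with the data from (Cohn, Atlas, and Ladner, 1994). Exponents that converge geometrically in the number of rounds occur in batched bandits (Perchet et al., 2016). The lower bound uses a form of round elimination (Miltersen et al., 1998), and the fact that Gaussian inputs conceal oscillating ridge functions (Shamir, 2018). Its main new step, Lemma 4.3, shows that the oscillation stays concealed when the responses are selected sequentially after all the curves have been inspected.

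Section 2 describes the model and the procedure. Section 3 proves the upper bound. Section 4 proves the lower bound and draws the consequences.

## 2. Model and estimator

### 2.1. The functional nonparametric framework

Let $(X_i,Y_i)_{i\le N}$ be independent copies of $(X,Y)$, where $Y$ is real and $X$ is a centred random element of a separable Hilbert space $\mathcal H$. Fix $\gamma\in(0,1)$. Write $F(y\mid x)$ for the conditional distribution function and $\vartheta(x)$ for its $\gamma$-quantile. The model is

$$\vartheta(x)=g(\langle\theta,x\rangle),\qquad (\theta,g)\in\Theta\times\mathcal G,$$

with $\Theta$ and $\mathcal G$ specified below. Distances and orthogonality between indices refer to the norm $|v|^2=\operatorname{Var}\langle v,X\rangle$.

An *$R$-wave procedure* sees all the curves and the target curve $x$, and may use an independent random seed. It chooses disjoint sets $S_1,\dots,S_R\subset\{1,\dots,N\}$ whose union $S$ has at most $n$ elements. The choice of $S_r$ may depend on the responses in $S_1\cup\dots\cup S_{r-1}$. The procedure then returns an estimate $\hat\vartheta$ using the responses in $S$. The case $R=n$ covers all sequential designs.

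Fix $K>0$. Two kinds of target are considered:

- **(F)** a fixed curve $x$ with $|\langle v,x\rangle|\le K|v|$ for all $v$, that is, with Cameron–Martin norm at most $K$;
- **(N)** a new curve $x=X_0$, distributed as $X$ and independent of the sample.

The error event is

$$\mathcal E(t)=\{|\hat\vartheta-\vartheta(x)|>t,\ |\langle\theta,x\rangle|\le K\}.$$

Indices will have $|\theta|=1$, so the second condition is automatic in case (F). Throughout, $\ell=\log N$.

### 2.2. The estimator

The procedure uses widths $1=w_0\ge w_1\ge\dots\ge w_R=h$, thresholds $M_r$ and a tolerance $\varepsilon$. Let $\Theta_r\subset\Theta$ be a smallest set admitting a map $\pi_r:\Theta\to\Theta_r$ with $|\theta'-\pi_r\theta'|\le w_r/\ell$ for all $\theta'$. Form $R$ disjoint groups of $\lfloor N/R\rfloor$ units.

The procedure maintains sets of *survivors*, starting from $\mathcal V_0=\Theta\times\mathcal G$. Let $(\hat\theta_r,\hat g_r)\in\mathcal V_r$ be picked by a fixed rule. Let $\tau_r$ be a point of $h\mathbb Z\cap[-K,K]$ nearest to $\langle\hat\theta_r,x\rangle$. Wave $r$ has two steps.

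*Selection.* The set $S_r$ consists of the first $\lfloor n/R\rfloor$ units of group $r$ that lie in the slab

$$|\langle\hat\theta_{r-1},X_i\rangle-\tau_{r-1}|\le\ell^2w_{r-1},\tag{2.1}$$

or all of them if there are fewer.

*Elimination.* For $v,v'\in\Theta_r$ and $t,t'\in\mathbb R$, define the wedge

$$W_r(v,t,v',t')=\{i\in S_r:\ \langle v,X_i\rangle\ge t+w_r,\ \langle v',X_i\rangle\le t'-w_r\}.$$

Call a wedge $W$ *large* if it has at least $M_r$ units, and let $Q(W)$ be the empirical $\gamma$-quantile of its responses. A pair $(\theta',g')\in\mathcal V_{r-1}$ belongs to $\mathcal V_r$ if, for every large $W=W_r(v,t,v',t')$,

$$v=\pi_r\theta'\ \Rightarrow\ g'(t)\le Q(W)+\varepsilon,\qquad v'=\pi_r\theta'\ \Rightarrow\ g'(t')\ge Q(W)-\varepsilon.\tag{2.2}$$

Here and in Section 3, primes label candidates and do not denote derivatives. The estimator is

$$\hat\vartheta=\hat g_R(\tau_R).$$

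If some $\mathcal V_r$ is empty, the procedure stops and returns $0$. Survival depends on $\theta'$ only through the finitely many labels $(\pi_1\theta',\dots,\pi_r\theta')$. One suitable rule therefore takes a fixed representative of the first surviving label, together with the supremum of the links that survive with it.

### 2.3. Assumptions on the functional variable

**(H1)** $X$ is Gaussian with a known covariance operator. Its eigenvectors $(e_j)$ form an orthonormal basis of $\mathcal H$, and its eigenvalues satisfy $\lambda_j\asymp j^{-a}$ with $a>1$.

**(H2)** For some $b\ge0$ and $B^2>1/\lambda_1$,

$$\Theta=\Big\{\theta:\ |\theta|=1,\ \sum_jj^{2b}\langle\theta,e_j\rangle^2\le B^2\Big\}.$$

### 2.4. The nonparametric model

**(H3)** For some $0<s\le1$ and $L>0$, $\mathcal G$ is the set of nondecreasing $g:\mathbb R\to[-1,1]$ with $|g(t)-g(t')|\le L|t-t'|^s$.

**(H4)** For some $0<\kappa\le\min(\gamma,1-\gamma)/4$, all $x\in\mathcal H$ and all $0\le t\le1$,

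$$F(\vartheta(x)-t\mid x)\le\gamma-\kappa t,\qquad F(\vartheta(x)+t\mid x)\ge\gamma+\kappa t.$$

Let $\mathcal P$ be the set of models satisfying (H1)–(H4) with fixed constants. Only the $\gamma$-quantile needs to have the single index form. Decreasing links are covered by changing the sign of $\theta$.

## 3. Asymptotic study

Put $D=2/(a+2b)\in(0,2)$ and

$$D_r=\frac{D}{1-(1+D)^{-r}},\qquad \psi_R=\max\{n^{-s/(2s+D_R)},\,N^{-s/(2s+1+D)}\}.$$

With $D_0=\infty$, one has

$$\frac{1+D}{D_r}-\frac1{D_{r-1}}=1.\tag{3.1}$$

The letters $C$ and $c$ denote positive constants depending only on $\gamma$, $K$ and the fixed quantities in the hypotheses. All statements hold for $n$ above such a constant. All $o(\cdot)$ terms are uniform in $N$, $R$, $x$, the model and the procedure.

### 3.1. Pointwise rate of convergence

One more condition is needed.

**(H5)** $n\le N\le n^A$ for a fixed $A\ge1$.

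Let $R^*=\lceil\log\ell/\log(1+D)\rceil$. For $R\ge R^*$ one has $0\le D_R-D\le C/\ell$, and therefore

$$n^{-s/(2s+D_R)}\asymp n^{-s/(2s+D)}.\tag{3.2}$$

The procedure accordingly uses at most $R^*$ waves, and in the rest of this section $R\le R^*$. Choose

$$h=\max\Big\{\Big(\frac{\ell^8}{n}\Big)^{\frac1{2s+D_R}},\Big(\frac{\ell^8}{N}\Big)^{\frac1{2s+1+D}}\Big\},\quad \varepsilon=h^s,\quad w_r=h^{D_R/D_r},\quad M_r=\frac{\ell^4w_r^{-D}}{\varepsilon^2}.\tag{3.3}$$

**Theorem 3.1.** Under (H1)–(H5), in both cases (F) and (N), the estimator of Section 2.2 satisfies

$$\sup_{\mathcal P}\mathbb P\big(\mathcal E(\ell^2h^s)\big)\le\frac1N,\qquad\text{where }\ \ell^2h^s\le\ell^C\psi_R.$$

**Proof.** Put $t_0=\langle\theta,x\rangle$. Let $\Delta_r$ be the diameter of the set of indices occurring in $\mathcal V_r$. The theorem is deduced from three lemmas, each of which holds with probability $1-o(1/N)$.

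**Lemma 3.1.** The true pair $(\theta,g)$ belongs to $\mathcal V_R$.

**Proof.** By (H1) and (H2), deleting the coordinates beyond the $k$-th moves an element of $\Theta$ by at most $Ck^{-1/D}$. Covering a ball of dimension $C(\ell/w_r)^D$ then gives

$$\log\#\Theta_r\le C\ell^{1+D}w_r^{-D}\le\ell^3w_r^{-D}.\tag{3.4}$$

Condition on $x$, the curves and the earlier waves. For a large wedge $W$ of wave $r$, (H4) and Hoeffding's inequality give

$$\min_{i\in W}\vartheta(X_i)-\varepsilon\le Q(W)\le\max_{i\in W}\vartheta(X_i)+\varepsilon,$$

except with probability $2\exp(-2\kappa^2\ell^4w_r^{-D})$. There are at most $(\#\Theta_r)^2(n+1)^2$ distinct wedges, so (3.4) permits a union bound over wedges and waves.

Except with probability $2NRe^{-\ell^2/2}$, one also has $|\langle\theta-\pi_r\theta,X_i\rangle|\le w_r$ for all $i$ and $r$. If $v=\pi_r\theta$, every unit of $W_r(v,t,v',t')$ then has $\langle\theta,X_i\rangle\ge t$, and so $\vartheta(X_i)\ge g(t)$. This gives the first condition in (2.2). The second is symmetric. ∎

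**Lemma 3.2.** If $|t_0|\le K$, then $|\tau_r-t_0|\le\ell|\hat\theta_r-\theta|+h$ for $0\le r\le R$.

**Proof.** It suffices to show that $|\langle\hat\theta_r-\theta,x\rangle|\le\ell|\hat\theta_r-\theta|$. In case (F) this follows from $K\le\ell$.

In case (N), condition on $(X_i,Y_i)_{1\le i\le N}$. The index $\hat\theta_r$ depends on $X_0$ only through $\tau_0,\dots,\tau_{r-1}$, each of which takes at most $2K/h+1\le N$ values. All the $\hat\theta_r$ thus belong to a list of at most $(R+1)N^R$ indices that does not depend on $X_0$. The failure probability is at most $2(R+1)N^Re^{-\ell^2/2}=o(1/N)$. ∎

**Lemma 3.3.** Let $1\le r\le R$ be such that $\Delta_{r-1}\le30w_{r-1}$. For all $(\theta',g'),(\theta'',g'')\in\mathcal V_r$ and all $t\in[-K,K]$ with $|t-\tau_{r-1}|\le\ell^2w_{r-1}/3$,

$$g'\big(t+|\theta'-\theta''|-5w_r\big)\le g''(t)+2\varepsilon.\tag{3.5}$$

**Proof.** Condition on $x$ and the earlier waves, which are independent of group $r$. Write $w=w_r$ and $\bar w=w_{r-1}$. Take $v,v'\in\Theta_r$ within $31\bar w$ of $\hat\theta_{r-1}$, and put $\phi=|v-v'|$. Take $t^\circ\in h\mathbb Z$ with $|t^\circ|\le K+1$ and $|t^\circ-\tau_{r-1}|\le\ell^2\bar w/2$. Let $\Omega$ be the event that $X$ lies in the slab (2.1) and

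$$\langle v,X\rangle\ge t^\circ+\phi-2w,\qquad\langle v',X\rangle\le t^\circ-w.\tag{3.6}$$

The first step is to show that $\mathbb P(\Omega)\ge cw$.

- If $\phi\le1$, write $v-v'=-\tfrac12\phi^2v'+\phi\sqrt{1-\phi^2/4}\,f$ with $(v',f)$ orthonormal. Then (3.6) holds when $\langle v',X\rangle\in[t^\circ-2w,t^\circ-w]$ and $\langle f,X\rangle\ge K+5$. This has probability at least $cw$.
- If $\phi>1$, then $\bar w>1/62$. Now (3.6) holds when $\langle v-v',X\rangle\in[2K+7,2K+8]$ and $|\langle v+v',X\rangle|\le1$. Since $v-v'$ and $v+v'$ are orthogonal, this has probability at least $c$.

On either event, $|\langle v',X\rangle-t^\circ|\le C\bar w$. Hence $X$ lies in the slab unless $|\langle v'-\hat\theta_{r-1},X\rangle|>31\ell\bar w$. That exception has probability at most $2e^{-\ell^2/2}=o(w)$, which proves $\mathbb P(\Omega)\ge cw$.

Consider the first $N'=\lfloor R^{-1}\min\{N,n/(4\ell^2\bar w)\}\rfloor$ units of the group. The slab has probability at most $\ell^2\bar w$. By Chernoff's inequality, all of these units that lie in the slab are selected, except with probability $e^{-cn/R}$. By (3.1), $w^{1+D}/\bar w=h^{D_R}$, so

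$$N'w\ge c\ell^{-3}w^{-D}\min\{Nh^{1+D},nh^{D_R}\}\ge c\ell M_r.$$

Thus at least $M_r$ of these units satisfy $\Omega$, except with probability $e^{-M_r}$. By (3.4), this holds for all the triples $(v,v',t^\circ)$ at once.

Finally, take $v=\pi_r\theta'$, $v'=\pi_r\theta''$ and $t^\circ\in(t-h,t]$. The selected units satisfying (3.6) belong to $W=W_r(v,t_1,v',t)$, where $t_1=t+|\theta'-\theta''|-5w$. This wedge is therefore large, and (2.2) gives $g'(t_1)\le Q(W)+\varepsilon\le g''(t)+2\varepsilon$. ∎

*End of the proof of Theorem 3.1.* Suppose that the three conclusions hold and that $|t_0|\le K$. Let $r\ge1$ be the first wave with $\Delta_r>30w_r$, or $r=R$ if there is none. Since $\Delta_0\le2$, one has $\Delta_{r-1}\le30w_{r-1}$. Lemmas 3.1 and 3.2 give

$$|\tau_R-t_0|\le\ell\Delta_r+h,\qquad|\tau_{r-1}-t_0|\le(30\ell+1)w_{r-1}.$$

Hence (3.5) applies at every $t$ between $t_0$ and $\tau_R$.

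Suppose first that $\Delta_r\le30w_r$, so that $r=R$ and $w_r=h$. Apply (3.5) at $t_0$ to $g$ and $\hat g_R$, in both orders. Together with (H3), this yields

$$|\hat g_R(\tau_R)-g(t_0)|\le2\varepsilon+L(5h)^s+L\big((30\ell+1)h\big)^s\le C\ell\varepsilon.$$

Suppose next that $\Delta=\Delta_r>30w_r$. In this case the index is poorly located, and this forces the links to be nearly flat. Call two survivors *distant* if their indices are at least $\Delta/3$ apart. For distant survivors, (3.5) and monotonicity give

$$g'(t)\le g'(t+\Delta/6)\le g''(t)+2\varepsilon.$$

Choose two survivors at least $2\Delta/3$ apart. Every survivor is distant from one of them. Any two survivors, possibly equal, are therefore joined by a path of two or three distant steps, and so

$$g'(t+\Delta/6)\le g''(t)+6\varepsilon.$$

Applying this to $g$ and $\hat g_R$ gives $|\hat g_R(\tau_R)-g(\tau_R)|\le6\varepsilon$. Applying it at most $6\ell+7$ times with $g'=g''=g$ gives $|g(\tau_R)-g(t_0)|\le C\ell\varepsilon$.

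In both cases the error is at most $C\ell\varepsilon\le\ell^2h^s$. ∎

**Remark 3.1.** Ordinary nonresponse can be added. Suppose that each requested response is delivered with an unknown probability $p(X_i)\ge p_0>0$, independently of everything else given $X_i$. Form the wedges from the delivered responses. The only change in the proof is a factor $p_0$ in the bound for $\mathbb P(\Omega)$.

## 4. Minimax optimality

This section shows that no other choice of responses gives a better exponent.

**Theorem 4.1.** Under (H1)–(H5), the following hold for every $R\ge1$ and every $R$-wave procedure.

1. For every fixed $x\in\mathcal H$, some model in $\mathcal P$ has $\mathbb P(|\hat\vartheta-\vartheta(x)|>\ell^{-C}\psi_R)\ge1/3$.
2. In case (N), some model in $\mathcal P$ has $\mathbb P(\mathcal E(\ell^{-C}\psi_R))>1/N$.
3. If monotonicity is removed from (H3), both statements hold with $n^{-s/(2s+1+D)}$ in place of $\psi_R$.

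**Proof.** The index will be a sum of random components of decreasing size. Each wave can uncover only one more component, and the last component conceals an oscillation of the link.

*Scales.* Put $D'=D_R$ if $R\le R^*$, and $D'=D$ otherwise. In this proof, for parts 1 and 2, let

$$h=\max\{n^{-1/(2s+D')},\,N^{-1/(2s+1+D)}\},$$

so that $h^s\asymp\psi_R$ by (3.2). There are four cases:

- (a) $R\le R^*$ and $h=n^{-1/(2s+D_R)}$;
- (b) $R>R^*$ and $h=n^{-1/(2s+D)}$;
- (c) $h=N^{-1/(2s+1+D)}$;
- (d) part 3, for which $h=n^{-1/(2s+1+D)}$.

Put $J=R$ in case (a) and $J=1$ otherwise, so that $J=O(\log\ell)$. For $0\le r\le J$ define

$$\omega_r=\ell^{-10/D}h^{D_J/D_r},\qquad k_r=\lfloor\ell^{-3}\omega_r^{-D}\rfloor,\qquad m_r=\lfloor k_r/\ell^2\rfloor.$$

Write $\omega=\omega_J$ and $\eta=L\omega^s/12$. Note that $k_r\ge\ell^7/2$, $k_J\ge\ell^7h^{-D}/2$ and $\eta\le n^{-c}$.

*Indices.* Let $Z$, $Z_i$ and $z$ be the sequences of standardised scores $\lambda_j^{-1/2}\langle\cdot,e_j\rangle$ of $X$, $X_i$ and $x$. Starting at the second coordinate, form consecutive blocks of sizes $k_0+1,\dots,k_J+1$. Let $\tilde V_r$ be independent $\mathcal N(0,I/k_r)$ vectors on these blocks, and put

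$$u=(1,0,0,\dots)+\sum_{r=0}^J\omega_r\tilde V_r.$$

Define $\theta$ by $\langle\theta,X\rangle=u\cdot Z/\|u\|$, where $\|u\|\ge1$ is the Euclidean norm. Block $r$ ends before coordinate $\ell k_r$. Hence

$$\sum_jj^{2b}\langle\theta,e_j\rangle^2\le\frac1{\lambda_1}+C\sum_r(\ell k_r)^{2/D}\omega_r^2\|\tilde V_r\|^2\le\frac1{\lambda_1}+\frac C{\ell^2}\sum_r\|\tilde V_r\|^2.$$

By Markov's inequality, with probability $1-o(1)$ one has $\theta\in\Theta$ and $\|u\|\le2$. Call such a $u$ *admissible*.

*Links.* For $0\le\sigma\le1$ put

$$G_\sigma(t)=2\tanh t+\frac{\sigma\cos(\ell t)}{\ell\cosh^2t}.$$

Then $|G_\sigma|\le3$ and $0\le dG_\sigma/dt\le4$. In case (d), omit the term $2\tanh t$; the derivative is then still at most 4 in absolute value. Set

$$\vartheta(X)=\eta\,G_\sigma\big((u\cdot Z-\zeta)/\omega\big),$$

where $\zeta=u\cdot z$ for a fixed curve and $\zeta=0$ in case (N). Since $|G_\sigma(t)-G_\sigma(t')|\le6|t-t'|^s$, the link belongs to the required class whenever $u$ is admissible.

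*Responses.* Given $X$, let $Y$ have density $f_\mu$ with $\mu=\vartheta(X)$, where

$$f_\mu=(\gamma-2\kappa-\kappa\mu)\mathbf 1_{[-3,-2)}+\kappa\mathbf 1_{[-2,2]}+(1-\gamma-2\kappa+\kappa\mu)\mathbf 1_{(2,3]}.$$

For $|\mu|\le1$ this density is at least $\kappa$ on $[-3,3]$. Its distribution function equals $\gamma+\kappa(y-\mu)$ on $[-2,2]$, so its quantile is $\mu$ and (H4) holds. The total variation distance and the Kullback–Leibler divergence satisfy

$$\mathrm{TV}(f_\mu,f_\nu)\le|\mu-\nu|,\qquad\mathrm{KL}(f_\mu,f_\nu)\le(\mu-\nu)^2.\tag{4.1}$$

*Conditioning.* In block $r$, choose a subspace $E_r$ of dimension $k_r$ orthogonal to $z$. Let $V_r$ and $Z_i^{(r)}$ be the projections of $\tilde V_r$ and $Z_i$ on $E_r$. Condition on $z$, the vectors $\tilde V_r-V_r$, the curves and the random seed. Denote the resulting law by $\mathbb P_\sigma$. Under it, the $V_r$ are independent $\mathcal N(0,I/k_r)$ vectors on $E_r$, the number $t^*=u\cdot z-\zeta$ is fixed, and

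$$T_i:=u\cdot Z_i-\zeta=d_i+\sum_{r=0}^J\omega_rU_{ir},\qquad U_{ir}=V_r\cdot Z_i^{(r)},$$

with fixed numbers $d_i$. The Gaussian vector $(U_{ir})_{i\le N}$ has covariance $\Sigma^{(r)}_{ij}=Z_i^{(r)}\cdot Z_j^{(r)}/k_r$.

The theorem follows from three lemmas.

**Lemma 4.1.** For every $z$, the curves have the following properties with probability $1-o(1)$. For each $r$, every principal submatrix of $\Sigma^{(r)}$ of size at most $m_r$ has its eigenvalues in $[1/4,4]$. Moreover, $|\Sigma^{(J)}_{ij}|\le\ell/\sqrt{k_J}$ for $i\ne j$.

**Proof.** For $m\le k$, the singular values of an $m\times k$ standard Gaussian matrix lie within $\sqrt m+t$ of $\sqrt k$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Take $t=\sqrt{k_r}/4$ and sum over $r$ and over at most $N^{m_r}\le e^{k_r/\ell}$ subsets.

Given $Z_j^{(J)}$, the variable $\Sigma^{(J)}_{ij}$ is centred normal with variance $\Sigma^{(J)}_{jj}/k_J$. The second property thus adds at most $2N^2e^{-\ell^2/8}$ to the failure probability. ∎

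Assume these properties from now on. For $1\le r\le J$ define

$$T_{ir}=d_i+\sum_{j<r}\omega_jU_{ij},\qquad\mathcal Z_r=\{i:\ |T_{ir}|\le(3\ell-r)\ell\omega_r\}.$$

The set $\mathcal Z_r$ is determined by $V_{<r}=(V_0,\dots,V_{r-1})$. It contains the units that may still fall where the link varies.

The event $\mathcal B=\{\max_{i,r}|U_{ir}|\le\ell\}$ fails with probability at most $2N(J+1)e^{-\ell^2/8}$. On $\mathcal B$ one has $\mathcal Z_1\supset\dots\supset\mathcal Z_J$. Also on $\mathcal B$, if $i\notin\mathcal Z_r$, then $T_i$ and $T_{ir}$ have the same sign and exceed $\ell^2\omega$ in absolute value. Since $G_\sigma$ approaches its limits exponentially fast,

$$\mathbb E\sum_{i\notin\mathcal Z_r}\big|G_\sigma(T_i/\omega)-G_0(T_{ir}/\omega)\big|\le CN\big(e^{-\ell^2}+\mathbb P(\mathcal B^c)\big)=o(1).\tag{4.2}$$

**Lemma 4.2.** There is a nonrandom $\bar n$ such that $\eta^2\ell^2\bar n\le k_J$ and

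$$\mathbb P_0\big(\#(S\cap\mathcal Z_J)>\bar n\big)=o(1).$$

**Proof.** Given $V_{<r-1}$, the event $i\in\mathcal Z_r$ confines $U_{i,r-1}$ to an interval of length at most $p_r=6\ell^2\omega_r/\omega_{r-1}$. By Lemma 4.1, any $m\le m_{r-1}$ of these variables have a joint density bounded by $(2/\pi)^{m/2}\le1$. Hence, for distinct units,

$$\mathbb P(i_1,\dots,i_m\in\mathcal Z_r\mid V_{<r-1})\le p_r^m.\tag{4.3}$$

In case (b), take $\bar n=n$. In case (c), take $\bar n=\ell Np_1$ and apply Markov's inequality to $\#\mathcal Z_1$. In case (d), $G_0=0$, so $S$ is independent of $V_0$ under $\mathbb P_0$, and $\bar n=\ell np_1$ works in the same way. In these three cases $p_1=6\ell^2h$, and $\eta^2\ell^2\bar n\le C\ell^5h^{-D}\le k_J$.

In case (a), put $n_r=m_{r-1}+\lceil enp_r\rceil$ and $\bar n=\sum_{r=1}^Jn_r$. By (3.1), $\omega_r^{1+D}/\omega_{r-1}=\ell^{-10}h^{D_J}$. Since $nh^{2s+D_J}=1$, it follows that $\eta^2np_r\le C\ell^{-8}\omega_r^{-D}$. Therefore

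$$\eta^2n_r\le C\ell^{-3}m_r,\tag{4.4}$$

which implies $\eta^2\ell^2\bar n\le k_J$.

Let $S'$ be a fixed set of at most $n$ units. Apply (4.3) with $m=m_{r-1}$, and Markov's inequality to the number of $m$-subsets of $S'\cap\mathcal Z_r$. This gives

$$\mathbb P\big(\#(S'\cap\mathcal Z_r)>n_r\mid V_{<r-1}\big)\le\Big(\frac{np_r}{n_r-m}\Big)^m\le e^{-m_{r-1}}.\tag{4.5}$$

To pass to adaptively chosen sets, stop the experiment at the first wave with $\#(S_r\cap\mathcal Z_r)>n_r$, before its responses are read. Let $\mathcal D_r$ be the data of this stopped experiment after wave $r$, including whether it has stopped. Under $\mathbb P_0$, consider the conditional mutual information

$$I_r=I(V_{\ge r};\mathcal D_r\mid V_{<r}),\qquad I_0=0.$$

By the chain rule, $I(V_{\ge r};\mathcal D_{r-1}\mid V_{<r})\le I_{r-1}$. Given $V_{<r}$ and $\mathcal D_{r-1}$, both $S_r$ and the decision to stop at wave $r$ are determined. The information in the new responses is at most their expected divergence from independent responses with parameters $\eta G_0(T_{ir}/\omega)$. At most $n_r$ of them lie in $\mathcal Z_r$. Thus (4.1), (4.2) and (4.4) give

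$$I_r\le I_{r-1}+C\eta^2n_r,\qquad\text{and so}\qquad I_r\le CJ\ell^{-3}m_r.$$

For any two laws $P,Q$ and any event $F$, data processing gives

$$P(F)\log\frac1{Q(F)}\le\mathrm{KL}(P,Q)+\log2.$$

Take for $P$ the law of $(V_{<r-1},\mathcal D_{r-1},V_{r-1})$, and for $Q$ the law in which $V_{r-1}$ is redrawn independently. Then $\mathrm{KL}(P,Q)\le I_{r-1}$. By (4.5), stopping at wave $r$ has $Q$-probability at most $e^{-m_{r-1}}$. The probability of ever stopping is therefore at most

$$\sum_{r=1}^J\frac{I_{r-1}+\log2}{m_{r-1}}\le CJ^2\ell^{-3}=o(1).$$

If the experiment never stops and $\mathcal B$ holds, nestedness gives $\#(S\cap\mathcal Z_J)\le\bar n$. ∎

**Lemma 4.3.** Suppose that $\eta^2\ell^2\bar n\le k_J$. For every sequential procedure, uniformly in $y\in\mathbb R$, the event

$$\mathcal A=\{\hat\vartheta\le y,\ \#(S\cap\mathcal Z_J)\le\bar n\}$$

satisfies $|\mathbb P_1(\mathcal A)-\mathbb P_0(\mathcal A)|=o(1)$.

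**Proof.** Write $t_j=T_{jJ}/\omega$ and $U_j=U_{jJ}$. Give unit $j$ the parameter

$$\mu_j=\eta G_\sigma(t_j+U_j)\ \text{ if }j\in\mathcal Z_J,\qquad\mu_j=\eta G_0(t_j)\ \text{ otherwise}.$$

By (4.1) and (4.2), this changes $\mathbb P_\sigma$ by $o(1)$ in total variation. Condition on $V_{<J}$, so that $\mathcal Z_J$ and the $t_j$ are fixed. Regard $\mathcal A$ as a set of complete response vectors, and define

$$H(\mu)=\int_{\mathcal A}\prod_{j=1}^Nf_{\mu_j}(y_j)\,dy_1\cdots dy_N.$$

This is a polynomial, affine in each $\mu_j$. The aim is to show that $\mathbb EH(\mu)$ hardly depends on $\sigma$.

*A bound at complex arguments.* If the procedure reads exactly the set $S'$, then changing the responses outside $S'$ does not change its course. So the event $\mathcal A\cap\{S=S'\}$ depends only on $(y_j)_{j\in S'}$. In the corresponding part of $H$, the other factors integrate to 1, even for complex $\mu_j$.

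If $|\operatorname{Re}\mu_j|\le1$, then $f_{\operatorname{Re}\mu_j}\ge\kappa$ on $[-3,3]$, and so

$$|f_{\mu_j}|\le f_{\operatorname{Re}\mu_j}\exp\big(\tfrac12(\operatorname{Im}\mu_j)^2\big).$$

Summing over $S'$ yields

$$|H(\mu)|\le\max_{S':\,\#(S'\cap\mathcal Z_J)\le\bar n}\ \exp\Big(\tfrac12\sum_{j\in S'}(\operatorname{Im}\mu_j)^2\Big).\tag{4.6}$$

The derivative $\partial_iH$ does not depend on $\mu_i$. It is half the difference of the values of $H$ at $\mu_i=\pm1$, so it obeys (4.6) with the term $j=i$ omitted.

*Interpolation.* Differentiating in $\sigma$ gives

$$\frac d{d\sigma}\mathbb EH(\mu)=\frac\eta\ell\sum_{i\in\mathcal Z_J}\mathbb E\Big[\partial_iH(\mu)\frac{\cos(\ell(t_i+U_i))}{\cosh^2(t_i+U_i)}\Big].\tag{4.7}$$

Fix $i$. For $j\ne i$, write $U_j=\beta_jU_i+U_j'$, with $(U_j')_{j\ne i}$ independent of $U_i$. By Lemma 4.1, $|\beta_j|\le4\ell/\sqrt{k_J}\le1/\ell$. Given $(U_j')$, the expectation in the $i$-th term is the real part of

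$$\int_{\mathbb R}\partial_iH(\mu(t))\,\frac{e^{\mathrm i\ell(t_i+t)}}{\cosh^2(t_i+t)}\,\varphi(t)\,dt.\tag{4.8}$$

Here $\mathrm i=\sqrt{-1}$, $\varphi$ is a centred normal density with variance in $[1/4,4]$, and $\mu_j(t)=\eta G_\sigma(t_j+U_j'+\beta_jt)$ for $j\in\mathcal Z_J\setminus\{i\}$.

On the strip $|\operatorname{Im}t|\le1/\ell$, the function $G_\sigma$ is analytic, and both it and its derivative are bounded by $C$. For $0\le\operatorname{Im}t\le1$ one therefore has

$$|\mu_j(t)|\le C\eta\le1,\qquad|\operatorname{Im}\mu_j(t)|\le C\eta\ell/\sqrt{k_J}.$$

The parameters outside $\mathcal Z_J$ remain real. Thus (4.6) gives

$$|\partial_iH(\mu(t))|\le\exp(C\eta^2\ell^2\bar n/k_J)\le C.$$

The factor $\cosh^{-2}(t_i+t)$ is analytic and bounded for $0\le\operatorname{Im}t\le1$, because $1<\pi/2$. By Cauchy's theorem and the Gaussian decay of $\varphi$, the contour in (4.8) can be moved to $\operatorname{Im}t=1$. There the exponential has modulus $e^{-\ell}=1/N$, and $|\varphi(t)|\le e^2\varphi(\operatorname{Re}t)$. So (4.8) is at most $C/N$ in modulus.

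It follows that (4.7) is at most $C\eta$ in absolute value. Integrating over $\sigma\in[0,1]$ and averaging over $V_{<J}$ proves the lemma. ∎

*End of the proof of Theorem 4.1.* If $|t^*|\le\omega/\ell$, the two possible values of the target satisfy

$$\eta G_1(t^*/\omega)-\eta G_0(t^*/\omega)\ge\frac{\eta}{2\ell}.$$

Let $y$ be their midpoint. Lemmas 4.2 and 4.3 give

$$\mathbb P_0(\hat\vartheta>y)+\mathbb P_1(\hat\vartheta\le y)\ge1-o(1).$$

Now take $\sigma$ uniform on $\{0,1\}$ and average over the conditioning, using Lemma 4.1. Given $|t^*|\le\omega/\ell$, the error is at least $\eta/(4\ell)>\ell^{-C}h^s$ with probability at least $1/2-o(1)$.

For a fixed curve, $t^*=0$. Discarding the inadmissible $u$ costs $o(1)$, and part 1 follows.

In case (N), the prior does not depend on $X_0$. Given $u$, the event $|t^*|\le\omega/\ell$ has probability at most $\omega/\ell$, and at least $c\omega/\ell$ if $u$ is admissible. It also implies $|\langle\theta,X_0\rangle|\le K$. The inadmissible $u$ contribute $o(\omega/\ell)$, so some model in $\mathcal P$ has error probability at least $c\omega/\ell$. This exceeds $1/N$, because $h\ge N^{-1/(2s+1+D)}$. Part 2 follows.

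The same two arguments in case (d) give part 3. ∎

**Remark 4.1.** In the models just constructed, the whole conditional distribution depends on $X$ only through the index. Imposing that stronger assumption would not improve the exponents.

### 4.1. Application: How many responses and how many waves

Let $\rho_R(n,N)$ be the infimum of the numbers $t$ for which some $R$-wave procedure has $\sup_{\mathcal P}\mathbb P(\mathcal E(t))\le1/N$.

**Corollary 4.1.** Assume (H1)–(H5), and consider either case (F) or case (N).

1. Uniformly in $R\ge1$, one has $\ell^{-C}\psi_R\le\rho_R(n,N)\le\ell^C\psi_R$.
2. Fix $R$ and $0<\alpha\le1$, and let $n=\lceil N^\alpha\rceil$. Then $\rho_R(n,N)$ is within a power of $\ell$ of the complete-data value $\rho_1(N,N)$ if and only if
$$\alpha\ge\frac{2s+D_R}{2s+1+D}.$$
3. Let $N\ge n^{(2s+1+D)/(2s+D)}$. Then $R^*$ waves come within a power of $\ell$ of the fully sequential value $\rho_n(n,N)$. For fixed $0<\delta<1$, this fails with $R\le(1-\delta)R^*$ waves.

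**Proof.** Part 1 combines Theorems 3.1 and 4.1 with (3.2). Part 2 follows by comparing the two terms of $\psi_R$, since $D_1=1+D$. In part 3 the first term of $\psi_R$ dominates, and

$$\log\big(\psi_R\,n^{s/(2s+D)}\big)\asymp(1+D)^{-R}\log n.$$

The right side is bounded for $R\ge R^*$. It is at least $c\ell^\delta$ for $R\le(1-\delta)R^*$. ∎

**Remark 4.2.** One has $D_2=(1+D)^2/(2+D)$, which is less than 1 exactly when $D<(\sqrt5-1)/2$. In that range, and with enough curves, two waves with an unknown index beat $n^{-s/(2s+1)}$. This is the classical rate for a known index and $n$ unselected pairs.

### 4.2. Confidence intervals

**Corollary 4.2.** Assume (H1)–(H5), consider case (F), and take $h$ as in (3.3). The interval

$$\big[\hat\vartheta-\ell^2h^s,\ \hat\vartheta+\ell^2h^s\big]$$

covers $\vartheta(x)$ with probability at least $1-1/N$ throughout $\mathcal P$, and its length is at most $2\ell^C\psi_R$. Conversely, let an interval based on any $R$-wave design have coverage at least $1-\xi$ throughout $\mathcal P$, with $\xi<1/3$. Then, under some model in $\mathcal P$, its length exceeds $2\ell^{-C}\psi_R$ with probability at least $1/3-\xi$.

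**Proof.** The first statement is Theorem 3.1. For the second, apply Theorem 4.1 to the midpoint of the interval, taken as $0$ if the interval is empty or unbounded. ∎

## 5. Conclusions

For Gaussian curves and a monotone Hölder link, this paper has found the minimax exponent of a conditional quantile as a joint function of the numbers of curves, responses and waves. Selecting responses from the curves alone gains at most logarithmic factors. Each of a fixed number of further waves gains a power of $n$, until the number of curves becomes the constraint. With enough curves, about $\log\log n/\log(1+D)$ waves are necessary and sufficient to match sequential sampling up to logarithms. Without monotonicity, these gains disappear.

Several questions remain open. The logarithmic factors in the two bounds differ, and no limit law is proved. The upper bound does not cover the worst case at a fixed curve outside the Cameron–Martin space, and optimality at a new curve is shown only at confidence $1-1/N$. Links smoother than Lipschitz are not treated. Finally, the estimator searches over large nets, and it is not shown that the same exponents can be attained in polynomial time.
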